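# Uncoupled Dynamics Can Lead to Pure and to Approximate Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

A dynamic of play is *uncoupled* if no player uses the payoff functions of the others. Sergiu Hart and Andreu Mas-Colell (2003) proved that no such dynamic makes the Nash equilibrium globally and hyperbolically stable in all games where it is unique. They gave two examples: a pure equilibrium of a game with a continuum of strategies, and a mixed equilibrium of a finite game. In both, the game is perturbed in infinitely many ways, and the dynamic must find each perturbed equilibrium exactly.

Can the impossibility be extended to pure equilibria of finite games? To approximate equilibria? To a finite list of games? We show that all three extensions fail. We stay within the original model: the dynamics are deterministic, smooth in the state and memoryless, and they converge from every initial condition to a hyperbolically stable rest point. For finite games of a given size, there exist:

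- an uncoupled dynamic that finds the pure equilibrium of *every* game having exactly one, provided that each player has at least three strategies (with three or more players, this proviso is necessary);
- for each $\varepsilon>0$, an uncoupled dynamic that finds an $\varepsilon$-equilibrium of *every* game with payoffs in $[0,1]$, provided that the size is not $2\times2$;
- for each finite family of games with unique equilibria, an uncoupled dynamic that finds them all exactly.

This locates the boundary of the impossibility. When each player has at least three strategies, an open family of finite games with unique equilibria admits a Nash-convergent uncoupled dynamic *if and only if* all these equilibria are pure.

The three results come from a single theorem, which characterizes the outcomes that uncoupled dynamics can reach. If there are finitely many types of players and the state space has dimension at least three, then whatever can be *verified* in a continuous and uncoupled way can also be *reached* in an uncoupled way.

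## I. The Model

There is a finite set $N$ of at least two players. Player $i$ chooses a point $x^i$ in a compact convex set $X^i\subset\mathbb R^{d_i}$ with nonempty interior, where $d_i\ge1$. Put $X:=\prod_iX^i$ and $m:=\sum_id_i$. We call $i$ **scalar** if $d_i=1$.

In a finite game $X^i$ is the simplex of mixed strategies. The scalar players are then those with two strategies, and the assumption $m\ge3$ excludes only $2\times2$ games. The players and their strategy sets are fixed throughout.

An **uncoupled dynamic** has the form
$$\dot x^i=F^i(x;u^i)\quad\text{for all } i\in N,$$
where $u^i$ is the payoff function of $i$. We require $F^i$ to be **inward**: at each $x\in X$ it lies in the closed cone generated by $X^i-x^i$. For smooth $F$ this says that $X$ is forward invariant. Smooth means $C^\infty$, and all regularity conditions refer to the variable $x$ only.

A dynamic **leads to** $q$ in a given game if $q$ is a rest point, every solution in $X$ converges to $q$, and all eigenvalues of the Jacobian at $q$ have negative real parts. Let $\mathcal U$ be a family of games, each with a single Nash equilibrium. As in Hart and Mas-Colell (2003), a $C^1$ dynamic is **Nash-convergent** for $\mathcal U$ if it leads to the equilibrium in every game of $\mathcal U$.

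Our dynamics will depend on $u^i$ only through a **type**, which ranges over a finite set $T^i$; these sets are taken to be disjoint. An uncoupled dynamic then consists of a map $F_a$, with values in $\mathbb R^{d_i}$, for each type $a\in T^i$. Whenever $a$ and $i$ appear together, $i$ is the player to whom $a$ belongs. A **profile** $g=(g^i)_{i\in N}$ of types generates the vector field $F_g:=(F_{g^i})_{i\in N}$, and we use the same notation for other objects indexed by types.

A **box** is a nonempty product $J=\prod_iJ^i$ with $J^i\subset T^i$. For a type $a$, we write $a\in J$ if $a\in J^i$, and $a\in g$ if $a=g^i$. A box is **admissible** if $J^i$ is a singleton for every nonscalar $i$.

A **rule** is a map $p:G\to X$, defined on a nonempty set $G$ of profiles. Put $E:=p(G)$.

THEOREM 1: *Let $m\ge3$, and let $p$ be a rule with finitely many types. The following are equivalent.*

*(i) There is a smooth uncoupled dynamic such that $F_g$ leads to $p(g)$ for every $g\in G$.*

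*(ii) There are continuous maps $f_a:X\to X^i$ such that $p(g)$ is the unique fixed point of $f_g$ for every $g\in G$.*

*(iii) There are maps $f_a:E\to X^i$ such that $f_g$ fixes $p(g)$ for every $g\in G$ and, for every admissible box $J\subset G$, the map*
$$f_J:=\Big(\min_{a\in J^i}f_a\Big)_{i\in N}$$
*has exactly one fixed point in $E$.*

For a nonscalar player, the minimum stands for the single map involved.

Condition (ii) is static: player $i$ approves $x$ when $f_a(x)=x^i$, and $p(g)$ is the only point that everyone approves. Condition (iii) is combinatorial. When there are no scalar players, it says only that each set $p^{-1}(q)$ is the intersection of $G$ with a box.

The proof is given in Section III.

## II. Three Applications to Nash Equilibrium

THEOREM 2: *Consider finite games of a given size.*

*(a) If every player has at least three strategies, there is a smooth uncoupled dynamic that leads to the pure equilibrium in every game having exactly one pure equilibrium (and any number of mixed ones).*

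*(b) If there are at least three players and one of them has two strategies, this fails. There are then two games, each with exactly one pure equilibrium, such that no continuous uncoupled dynamic has all its solutions converge to that equilibrium in both.*

PROOF:
(a) Let the type of $i$ be the set of pure strategy combinations at which he is best-replying. Let $G$ consist of the profiles whose types have exactly one common element, and let $p(g)$ be that element. Put $f_a(q):=q^i$ if $q\in a$, and let $f_a(q)$ be any other point of $X^i$ if $q\notin a$. All admissible boxes are singletons, so (iii) holds.

(b) Let player 1 have the two strategies 0 and 1, and let $x^1$ be the probability of 1. Players 2 and 3 each have strategies 0 and 1, and any further strategies are strictly dominated. All other players have a strictly dominant strategy.

Player 2 wants to match player 3. Player 3 wants to match player 2 when player 1 plays 0, and to mismatch him otherwise. In the game $\Gamma_k$, for $k=0,1$, player 1 strictly prefers 0 when player 2 plays $k$, and strictly prefers 1 otherwise. Then $\Gamma_k$ has exactly one pure equilibrium $q_k$, in which the first three players choose $(0,k,k)$.

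The two games differ only in $u^1$, so they form an admissible box $J$. The implications (i) ⇒ (ii) ⇒ (iii) need only a continuous dynamic all of whose solutions converge (see Section III). Such a dynamic would thus yield maps as in (iii). At each $q_k$ one type of player 1 has $f_a(q_k)=0$, and the other has $f_a(q_k)\ge0$. Hence $f_J$ fixes both $q_0$ and $q_1$, a contradiction. □

An $\varepsilon$-equilibrium is a point at which no player can gain more than $\varepsilon$ by deviating.

THEOREM 3: *Consider finite games of a given size other than $2\times2$. For every $\varepsilon>0$ there is a smooth uncoupled dynamic that leads to an $\varepsilon$-equilibrium in every game with payoffs in $[0,1]$.*

PROOF:
Let the type of $i$ be $u^i$ rounded down to multiples of $\varepsilon/4$. For each profile $g$ choose an $\varepsilon/2$-equilibrium $p(g)$ of the rounded game; it is an $\varepsilon$-equilibrium of every game that rounds to $g$. All points close enough to an exact equilibrium qualify, so we may take the $p(g)$ to be distinct and interior.

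Choose vectors $r_a\in\mathbb R^{d_i}$, distinct for distinct types of $i$. For small $\delta>0$ put
$$f_a(p(g)):=p^i(g)+\delta(r_a-r_{g^i}).$$
Then $f_J$ fixes $p(g)$ if and only if $r_{g^i}=\min_{a\in J^i}r_a$ for all $i$. This determines $g$, so (iii) holds. □

On a compact family of games with single equilibria, the $\varepsilon$-equilibria approach the exact ones uniformly as $\varepsilon\to0$. Consider, for instance, the perturbations of the game of James Jordan (1993) that are used by Hart and Mas-Colell. A globally and hyperbolically stable rest point cannot always be placed at the equilibrium, but it can be placed within any prescribed distance of it.

THEOREM 4: *Every finite family of finite games, each with a single Nash equilibrium, admits a smooth Nash-convergent uncoupled dynamic. When $m\ge3$, the same holds for games on $X$ whose payoffs are continuous, and concave in the player's own strategy.*

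PROOF:
Let the types be the payoff functions. For $a=u^i$, let $f_a(x)$ maximize $u^i(y,x^{-i})-\|y-x^i\|^2$ over $y\in X^i$, as in John Geanakoplos (2003). These maps are continuous, and the fixed points of $f_g$ are the Nash equilibria of $g$. Thus (ii) holds, which settles the case $m\ge3$. The $2\times2$ games are treated in the Appendix. □

COROLLARY 5: *Let $\mathcal U$ be an open family of finite games, each with a single Nash equilibrium. These equilibria are all pure if and only if every compact subfamily of $\mathcal U$ admits a Nash-convergent uncoupled dynamic. When every player has at least three strategies, they are all pure if and only if $\mathcal U$ itself admits one.*

PROOF:
Suppose that the equilibria are pure. With three or more strategies for each player, apply Theorem 2(a). In general, the equilibrium is a continuous function on $\mathcal U$ with finitely many values, so it is locally constant. On a compact subfamily, a fine enough rounding of the payoffs therefore replaces each game by a game of $\mathcal U$ with the same equilibrium. Apply Theorem 4 to the rounded games.

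The converse is the trace argument of Hart and Mas-Colell (2003, Sec. III), carried out on a face of $X$. Let $\Gamma\in\mathcal U$ have a nonpure equilibrium $\bar x$, and let $\Phi=\prod_i\Phi^i$ be the smallest face containing $\bar x$. Suppose that $F$ is Nash-convergent on a compact neighborhood of $\Gamma$.

Fix $i$, and take $y=(y^i,\bar x^{-i})$ with $y^i\in\Phi^i$ close to $\bar x^i$. For each $j\ne i$, add the constant $u^j(s,\bar x^{-j})-u^j(s,y^{-j})$ to the payoffs of each pure strategy $s$ of $j$. The new game is close to $\Gamma$, has the same $u^i$, and has the equilibrium $y$. Hence $F^i(y;u^i)=0$.

The components of $F$ that correspond to unused strategies are nonnegative on $\Phi$ and vanish at $\bar x$, so their derivatives along $\Phi$ vanish there. The Jacobian at $\bar x$ therefore maps the tangent space of $\Phi$ into itself. On this nonzero space its diagonal blocks vanish, and so does its trace. This contradicts stability. □

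## III. The Construction

We begin with the two easy implications of Theorem 1.

*(i) implies (ii).* Let $f_a(x)$ be the point of $X^i$ nearest to $x^i+F_a(x)$. Since $F$ is inward, the fixed points of $f_g$ are the rest points of $F_g$. One exists by Brouwer's theorem, and it must be $p(g)$ because all solutions converge to $p(g)$.

*(ii) implies (iii).* For $q\in E$, let $R_q$ be the box of all types with $f_a(q)=q^i$. Then $R_q\cap G=p^{-1}(q)$. We use the fixed-point index (Andrzej Granas and James Dugundji, 2003). For a continuous self-map of $X$ with finitely many fixed points, the index of each depends only on the map near that point, and the indices add up to 1.

Let $J\subset G$ be admissible. A fixed point $q$ of $f_J$ is fixed by some $f_g$ with $g\in J$, so $q\in E$. Near $q$ we have $f_J=f_{J\cap R_q}$. The latter map has no fixed point other than $q$, since $p=q$ on $J\cap R_q$. Hence $q$ has index 1. This holds for every fixed point of $f_J$, so there is exactly one.

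The rest of the section shows that *(iii) implies (i)*. Define $R_q$ as above. Applying (iii) to singletons gives again $R_q\cap G=p^{-1}(q)$.

The plan is as follows. We start with a dynamic under which all profiles converge to the same point. At each $q\in E$ we dig a well in the Lyapunov functions of the profiles that should end at $q$. Each profile then has the desired minimum, together with an unwanted minimum and a saddle. We cancel the unwanted pair inside a thin tube, one profile at a time. The other profiles are not harmed, because a player of a different type carries the state out of the tube.

For this to work, a scalar type that is not part of the profile must keep one sign along the whole tube. Condition (iii) allows us to arrange that, by means of auxiliary wells.

### A. Two Local Operations

A **system** consists of a smooth uncoupled dynamic $(F_a)$, defined on $\mathbb R^m$, and smooth functions $V_g:\mathbb R^m\to\mathbb R$ for $g\in G$, such that:

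- $V_g$ has finitely many critical points, all in $X$, and $F_g$ vanishes at them;
- $\nabla V_g\cdot F_g<0$ everywhere else.

Every solution of $F_g$ in $X$ then converges to a critical point of $V_g$.

An *arc* is always compact, smooth and embedded, and its tangent lines are regarded as linear subspaces. We write $\nabla^i$ for the gradient with respect to $x^i$. The next two lemmas are proved in the Appendix. The first allows us to change the dynamic of some profiles without changing the rest points of the others.

LEMMA 6: *Consider a system, a box $R$, a point or arc $K$, and an open set $U\supset K$ on which all $V_g$ with $g\in G\cap R$ equal one function $V$. Let $c_a:\mathbb R^m\to\mathbb R^{d_i}$ be smooth and inward on $U$, with $c_a\equiv0$ for $a\in R$. Assume that, for every $g\in G\setminus R$:*

(∗) *The segment $[F_g(x),c_g(x)]$ misses $0$ for all $x\in K$. If $K$ is an arc, it also misses the tangent line to $K$ at $x$ for almost all $x\in K$.*

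*Then $K$ has an open neighborhood $U'\subset U$ with the following property. Let $\tilde V$ be smooth and equal to $V$ outside a compact subset of $U'$. Suppose that $-\nabla\tilde V$ is inward on $U$, and that $\tilde V$ has finitely many critical points in $U$, all in $X$. Then for every small $\eta>0$ there is a system, equal to the given one outside $U$, in which:*

- *$V_g=\tilde V$ on $U$ for $g\in G\cap R$;*
- *$V_g$ has the same critical points as before for $g\in G\setminus R$;*
- *$F_a=c_a-\eta\nabla^i\tilde V$ on $U'$ for all $a$.*

The second lemma is a case of the cancellation theorem of Marston Morse (1960), in the localized form given by François Laudenbach (2013). A *saddle* means a nondegenerate critical point whose Hessian has exactly one negative eigenvalue.

LEMMA 7: *Let $V$ be smooth, let $\gamma:[0,1]\to\mathbb R^m$ be an arc, and put $v:=V\circ\gamma$. Suppose that $v'$ vanishes only at two points $0<s_1<s_0<1$, with $v''(s_1)<0<v''(s_0)$ and $v(0)<v(s_0)$. Suppose also that $\gamma(s_1)$ is a saddle of $V$, and that $\gamma(s_0)$ is a nondegenerate local minimum of $V$. Then these two critical points can be removed, and no others created, by changing $V$ on a compact subset of any given neighborhood of the arc.*

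### B. Matching the Signs

Let $A_g$ be the set of types of scalar players that are not in $g$. In a system, a critical point $z$ of $V_g$ is **simple** if it is nondegenerate, lies in the interior of $X$, and has $F_a(z)\ne0$ for all $a\notin g$. It is then not a critical point for any other profile. Its **label** is the set $\{a\in A_g:F_a(z)>0\}$.

Fix a linear order on each $T^i$. For $g\in G$ and $q=p(g)$, put
$$P^0_g:=\{a\in A_g:a>g^i\},$$
$$P^1_g:=\{a\in A_g:f_a(q)>q^i\}\cup\{a\in P^0_g:f_a(q)=q^i\}.$$
These will be the labels of the unwanted minimum and of the saddle near $p(g)$, respectively.

A **switch** is a triple $(g,g',Q)$ of the following kind. The profiles $g$ and $g'$, at least one of which is in $G$, differ only in the type of one scalar player, which is $a$ in $g$ and $a'$ in $g'$; and $Q\subset A_g\cap A_{g'}$. The switch gives $g$ the *arrow* $Q\to Q\cup\{a'\}$, and it gives $g'$ the arrow $Q\cup\{a\}\to Q$.

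LEMMA 8: *There is a finite list of switches, possibly with repetitions, such that for every $g\in G$ the arrows given to $g$ can be ordered into a single path from $P^0_g$ to $P^1_g$ that uses each of them once.*

PROOF:
Consider the free abelian group on the pairs $(g,P)$ with $g\in G$ and $P\subset A_g$, and put $(g,P):=0$ when $g\notin G$. The *boundary* of a switch is
$$(g,Q\cup\{a'\})-(g,Q)+(g',Q)-(g',Q\cup\{a\}).$$
Write $\equiv$ for equality modulo the subgroup generated by the boundaries. For $S\subset A_g$ put
$$[g,S]:=\sum_{P\subset S}(-1)^{|S\setminus P|}(g,P),\qquad\text{so that}\qquad(g,P)=\sum_{S\subset P}[g,S].$$
For $S\subset A_g\cap A_{g'}$, the alternating sum of the boundaries over $Q\subset S$ gives
$$[g,S\cup\{a'\}]\equiv[g',S\cup\{a\}].$$
Thus the class of $[g,S]$ depends only on the admissible box $J$ formed by the types in $g$ and in $S$. Call this class $[J]$. It is zero if $J$ contains a profile outside $G$. Hence, for $k=0,1$,
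$$\sum_{g\in G}(g,P^k_g)\equiv\sum_{J\subset G}n_k(J)\,[J],$$
where $J$ ranges over admissible boxes, and $n_k(J)$ counts the $g\in J$ such that all the other types of $J$ lie in $P^k_g$.

For $k=0$ the only such $g$ is the lowest profile of $J$. For $k=1$, a profile is counted if and only if it is the lowest profile of $J\cap R_q$ for some fixed point $q$ of $f_J$. By (iii), $n_1(J)=1=n_0(J)$.

It follows that $\sum_g\big((g,P^1_g)-(g,P^0_g)\big)$ is an integer combination of boundaries. Interchanging $g$ and $g'$ in a switch changes the sign of its boundary, so this element is the sum of the boundaries of a list of switches. Add one copy of every switch to the list; the sum does not change.

For each $g\in G$, the arrows now form a connected directed multigraph on the subsets of $A_g$. Its in-degree minus its out-degree equals the indicator of $P^1_g$ minus the indicator of $P^0_g$. It therefore has an Euler path from $P^0_g$ to $P^1_g$. □

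### C. Digging the Wells

A **well** has a location $b$, a box $R$, and points $f_a(b)\in X^i$ that equal $b^i$ exactly when $a\in R$. There are two kinds of wells.

- Each $q\in E$ is a well, with the box $R_q$ and the given points $f_a(q)$.
- Each switch $(g,g',Q)$ on the list is a well, at a new interior location $b$, with the box $\{g,g'\}$. For the scalar types outside this box we take $f_a(b)>b^i$ if $a\in Q$, and $f_a(b)<b^i$ otherwise.

Choose an interior point $h$ that is not a location, is on no line through two locations, and is on no line through $b$ and $f_g(b)$, for any well and any $g\in G\setminus R$. Start with the system
$$F_a(x)=h^i-x^i,\qquad V_g(x)=V(x):=\tfrac12\|x-h\|^2.$$
Fix $L>0$ smaller than $V(b)$ for all locations $b$. Around the locations take small disjoint balls, each missing the segments that join $h$ to the other locations, and missing $h$.

At each well apply Lemma 6, with $K=\{b\}$, with $U$ its ball, and with $c_a(x):=f_a(b)-x^i$ for $a\notin R$. Condition (∗) holds by the choice of $h$. The Appendix gives a function $\tilde V$ that meets the requirements of the lemma, is as close to $V$ in value as we wish, and has the following properties:

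- It has two new critical points: the *bottom* $b$, near which $\nabla\tilde V$ is a constant positive multiple of $x-b$, and a saddle on the open segment from $b$ to $h$.
- On that open segment, its derivative vanishes only at the saddle, where it has a nondegenerate maximum.

We keep both new critical values above $L$. If the ball and $\eta$ are small, each $F_a$ with $a\notin R$ is nonzero on $U'$. For a scalar type it has there the sign of $f_a(b)-b^i$.

So far the profiles of $R$ share their critical points, and we now separate them. Let $z$ be the saddle of any well, or the bottom of a switch, or $h$. In the last case take $R$ to contain all types, $\eta=1$ and $\tilde V=V$. In every case $F_a=-\eta\nabla^i\tilde V$ near $z$ for $a\in R$.

Let $\beta$ be a cutoff function with small support that equals 1 near $z$. Choose vectors $r_a\in\mathbb R^{d_i}$, distinct for distinct types of $i$. Add $\eta\delta\beta(x)r_a$ to $F_a$ for $a\in R$, and subtract $\delta\beta(x)\,r_g\cdot x$ from $V_g$ for $g\in G\cap R$.

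For small $\delta>0$ this is still a system: near $z$ we have $F_g=-\eta\nabla V_g$ for $g\in G\cap R$, and the other inequalities affected are strict on compact sets. Each such $g$ has one critical point near $z$, of the same kind as $z$. At that point
$$F_a=\eta\delta(r_a-r_{g^i})\quad\text{for all } a\in R,$$
so it is simple.

At $h$, and at the saddles of the wells in $E$, let $r_a$ increase with $a$ for each scalar player. The labels are then $P^0_g$ and $P^1_g$, respectively. At a switch, take $r_{a'}<r_a$ at the saddle and $r_{a'}>r_a$ at the bottom. Each arrow of the switch then goes from the label of the saddle to the label of the bottom.

Order the wells of $g$ by Lemma 8, and put the well at $p(g)$ last. The critical points of $V_g$ form a list
$$z_0,\ y_1,\ z_1,\ \dots,\ y_n,\ z_n=p(g),$$
where $n$ depends on $g$, with the following properties.

1. The $z_l$ are nondegenerate local minima and the $y_l$ are saddles. All except possibly $z_n$ are simple, and $z_{l-1}$ has the same label as $y_l$.
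2. The only critical point with $V_g\le L$ is $z_0$.
3. For each $l\ge1$ there is an arc, called a **tail**, from $z_l$ through $y_l$ to a point where $V_g<L$. Along it $V_g$ has a positive derivative strictly between $z_l$ and $y_l$, a nondegenerate maximum at $y_l$, and a negative derivative afterwards. The tail lies in the interior of $X$, except possibly for its first point. It contains no critical point of any profile other than $z_l$ and $y_l$.
4. Near $p(g)$ we have $F_g(x)=\kappa\,(p(g)-x)$ for some constant $\kappa>0$.

To obtain a tail, take the segment from $b$ toward $h$, and stop at a point with $V<L$ that lies outside the support of the cutoff at $h$. Before the separation, $V_g$ had exactly two critical points along this segment, both nondegenerate. Bend the segment slightly, in the $C^2$ sense, so that it starts at the new bottom, passes through the new saddle, and avoids the finitely many other critical points. The derivative of $V_g$ along it still vanishes only at these two points.

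### D. Cancelling the Unwanted Rest Points

Take any $g$ with $n\ge1$. We remove $z_0$ and $y_1$ from its list, and preserve properties 1–4 for all profiles.

*The arc.* Continue the tail of $z_1$ along the solution of $F_g$. This solution stays in the interior of $X$, since the time-$t$ maps of the flow are open and send $X$ into $X$. By property 2 it converges to $z_0$. Once it is close to $z_0$, go straight to $z_0$ and a little beyond. Round the corners, keeping the derivative of $V_g$ negative there. The result is embedded, because $V_g$ decreases strictly from $y_1$ to $z_0$, is below $L$ on the added part, and is above $L$ between $z_1$ and $y_1$.

Next deepen the minimum $z_1$. On a small component of a sublevel set around $z_1$, missing the other tails, compose $V_g$ with a function that has a positive derivative and is the identity near the top level. We can thus make $V_g(z_1)<V_g(z_0)$.

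Discard a short initial piece of the arc. What remains is an arc $\gamma$ in the interior of $X$ that satisfies the hypotheses of Lemma 7, with $\gamma(s_1)=y_1$ and $\gamma(s_0)=z_0$. These hypotheses persist under $C^2$-small changes of $\gamma$ that fix the two points.

*The other types.* For $a\in g$ put $c_a\equiv0$. For $a\notin g$ choose a smooth, nowhere vanishing $c_a:[0,1]\to\mathbb R^{d_i}$ with
$$c_a(s_0)=F_a(z_0),\qquad c_a(s_1)=F_a(y_1).$$
For a scalar player this is possible because the two labels agree. For the others it is possible because $\mathbb R^{d_i}\setminus\{0\}$ is connected. Thus $c_{g'}(s)\ne0$ for all $s$ and all $g'\ne g$.

*General position.* Add $(s-s_0)(s-s_1)(\xi+s\xi')$ to $\gamma(s)$, where $\xi,\xi'\in\mathbb R^m$ are small. For almost every $(\xi,\xi')$ the following two statements hold.

- The arc misses all the other tails, and all critical points of all profiles except $z_0$ and $y_1$. Indeed, these two points lie on no other tail. Given $\xi'$, the bad values of $\xi$ thus lie in finitely many smooth images of sets of dimension at most two, and $m\ge3$.
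- For every $g'\ne g$, the vector $c_{g'}(s)$ is not parallel to $\gamma'(s)$ at $s_0$, at $s_1$, and at almost every other $s$. Indeed, for each $s$ the vector $\gamma'(s)$ is an affine function of $(\xi,\xi')$ onto $\mathbb R^m$; now apply Fubini's theorem.

Let $K$ be the resulting arc. Regard the $c_a$ as functions on $K$ and extend them smoothly to $\mathbb R^m$, keeping $c_a\equiv0$ for $a\in g$.

*Condition (∗).* At $z_0$ and $y_1$ we have $F_{g'}=c_{g'}$. For $g'\ne g$, the segment $[F_{g'}(x),c_{g'}(x)]$ therefore misses the tangent line when $x\in K$ is near these two points. Let $\beta\ge0$ be smooth and positive on the rest of $K$, with a compact support that lies in the interior of $X$ and contains no critical point. Add $\beta(x)w^i$ to every $F_a$, where $w\in\mathbb R^m$ is small. We still have a system, with the same labels.

Consider a point $x\in K$ with $\beta(x)>0$. If the new segment contains $0$, then
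$$F_{g'}(x)+\beta(x)w\in\mathbb R\,c_{g'}(x).$$
As $x$ varies, such $w$ form a smooth image of a two-dimensional set, which is null since $m\ge3$.

Suppose also that $c_{g'}(x)$ is not tangent to $K$. If the new segment meets the tangent line, then $F_{g'}(x)+\beta(x)w$ lies in the plane spanned by that line and $c_{g'}(x)$. For each $x$ this is again a null set of $w$. By Fubini's theorem, almost every small $w$ gives (∗) for all $g'\in G\setminus\{g\}$.

*The cancellation.* Let $U$ be a neighborhood of $K$ whose closure lies in the interior of $X$, and misses the other tails and all critical points except $z_0$ and $y_1$. Apply Lemma 6 with $R=\{g\}$, taking $\tilde V$ from Lemma 7. The list of $g$ becomes $z_1,y_2,\dots,z_n$, with $V_g(z_1)<L$, and the other lists are unchanged. Properties 1–4 continue to hold.

After finitely many such steps, $p(g)$ is the only critical point of $V_g$, for every $g\in G$. All solutions converge to it, and by property 4 the Jacobian there is $-\kappa I$. This proves Theorem 1. □

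## IV. Discussion

(a) The positive results known to us change the model. Dean Foster and H. Peyton Young (2003) and Hart and Mas-Colell (2006) use randomization and memory. Jeff Shamma and Gürdal Arslan (2005) and Sarah Toonsi and Shamma (2025) add auxiliary state variables, and stabilize mixed equilibria locally. Oliver Biggar, Christos Papadimitriou and Georgios Piliouras (2026) and Qinyou Wang (2026) obtain global convergence on $X$, with dynamics built from the whole game. The obstruction of Jason Milionis et al. (2022) concerns dynamics whose recurrent set must be the entire set of exact or approximate equilibria. It does not apply to Theorem 3, which selects one point.

(b) Theorem 2(a) has no counterpart in discrete time on pure strategy combinations. There, one period of recall does not guarantee convergence to pure equilibria, even with randomization (Hart and Mas-Colell, 2006). Aaron Jaggard et al. (2014) show that this failure persists as strategies are added. In our setting, a third strategy for each player removes the obstruction.

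(c) Hart and Mas-Colell (2003, Sec. IV(h)) observe that converging to an equilibrium demands more than being at one. Jordan (1987) found a similar gap for allocation mechanisms. Theorem 1 shows that the gap closes when the types are finitely many and $m\ge3$. Without scalar players, (iii) is the familiar product condition for privacy-preserving mechanisms (Leonid Hurwicz, 1986). When all players are scalar and $p$ is one-to-one on a box, it is a unique sink condition on a grid, as in Bernd Gärtner, Walter Morris and Leo Rüst (2008). The chaining of switches is in the spirit of the involution principle of Adriano Garsia and Stephen Milne (1981).

(d) The construction also handles several pure equilibria, when everyone has at least three strategies. Use the types of Theorem 2(a), let $G$ contain all profiles that have a pure equilibrium, and dig a well at every pure strategy combination. For each $g$, cancel $z_0$ against the saddle of one of its wells. Its other wells do not interfere, since their critical values exceed $L$. In a game with $k\ge1$ pure equilibria, the rest points are then these equilibria, all hyperbolically stable, and $k-1$ hyperbolic saddles. Every solution outside the stable manifolds of the saddles, which form a null set, converges to a pure equilibrium.

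(e) The dynamic of Theorem 2(a) can be made polynomial. Let $\hat x^j$ be the empirical distribution of $k$ independent draws from $x^j$, independently across players, and replace $F_a(x)$ by $\mathbb E[F_a(\hat x)]$. This Bernstein polynomial is inward and agrees with $F_a$ at the pure strategy combinations. It converges to $F_a$ in $C^1$ as $k\to\infty$. For large $k$, property 4 makes the distance to $p(g)$ decrease exponentially on a fixed ball around $p(g)$, and $V_g$ still decreases outside a smaller ball. Thus it suffices to react to a finite sample of play.

(f) In Theorem 4, "finite family" cannot be replaced by "countable compact family." The trace argument in Corollary 5 uses only a game with a nonpure equilibrium, such as Jordan's, and a sequence of games converging to it.

(g) Our dynamics need not be payoff-improving, and we give no bound on their speed. In Theorems 2 and 3 they depend on the payoffs through finitely many types, and hence discontinuously. We have not settled Theorems 1 and 3 for $m=2$, nor the last assertion of Corollary 5 when some player has two strategies.

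## APPENDIX

**Proof of Lemma 6.** The argument is in the spirit of Gromov's local flexibility (see Christian Bär and Bernhard Hanke, 2022), but it is self-contained.

Fix $g\in G\setminus R$, and put $Y:=F_g$ and $Z:=c_g$. By (∗), $Y\ne0$ on $K$. Hence $\nabla V_g\cdot Y$ is bounded above by a negative constant on some open set $U_0$ with $K\subset U_0\subset U$.

Call a compact set $C\subset K$ *thin* if, for all $M,\tau>0$, there is a smooth $W$ with compact support in $U_0$ such that
$$\nabla W\cdot Y\le\tau\ \text{ and }\ \nabla W\cdot Z\le\tau\ \text{ everywhere},\qquad\nabla W\cdot Z\le-M\ \text{ on } C.$$
Adding such functions shows that a finite union of thin sets is thin.

Suppose that $\ell$ is smooth near $C$, that $\nabla\ell\cdot Y>0$ and $\nabla\ell\cdot Z>0$ there, and that $\ell(C)\subset\mathbb R$ is null. Then $C$ is thin. Indeed, let $\beta\ge0$ be a cutoff that equals 1 near $C$ and is supported in the part of $U_0$ where these inequalities hold. Since $\ell(C)$ is compact and null, there is a smooth nondecreasing $\varphi$ with $\sup|\varphi|$ arbitrarily small and $\varphi'$ arbitrarily large on $\ell(C)$. Take $W:=-\beta\,\varphi(\ell)$.

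Let $K_0$ be the set of $x\in K$ at which $[Y(x),Z(x)]$ meets the tangent line; if $K$ is a point, put $K_0:=K$. This set is compact and has length zero. At each of its points the segment misses $0$, so some linear function $\ell$ is positive on both $Y$ and $Z$ nearby. Moreover $\ell(K_0)$ is null. By compactness, $K_0$ is thin. Choose $W_0$ accordingly, so that $\nabla(V_g+W_0)\cdot Z<-1$ on an open set $O\supset K_0$.

At each point of $K\setminus O$ the segment misses the tangent line. In local coordinates that straighten $K$, some linear function of the normal coordinates therefore increases along both $Y$ and $Z$. This function vanishes on $K$. Hence the compact set $K\setminus O$ is thin too. Choose $W_1$ for it, with $\tau<1$ and $M$ large.

Replace $V_g$ by $V_g+W_0+W_1$. If both values of $\tau$ were taken small enough, then $\nabla V_g\cdot Y<0$ on $U_0$, and $\nabla V_g\cdot Z<0$ on $K$.

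Do this for every $g\in G\setminus R$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth and equal to 1 on an open set $U'\supset K$, with a compact support in $U$ on which all these strict inequalities hold. Given $\tilde V$, replace each $F_a$ by
$$(1-\chi)F_a+\chi\,(c_a-\eta\nabla^i\tilde V).$$
This dynamic is inward and uncoupled. For $g\in G\setminus R$ and small $\eta$, it strictly decreases $V_g$ on the support of $\chi$. For $g\in G\cap R$ it equals $-\eta\nabla\tilde V$ on $U'$. On the rest of $U$ it is a convex combination of $F_g$ and $-\eta\nabla V_g$, and there $\nabla\tilde V=\nabla V_g$. Thus we have a system. □

**Proof of Lemma 7.** As in Laudenbach (2013), we reduce the problem to one dimension. Take coordinates $(s,y)$ near the arc, with $y\in\mathbb R^{m-1}$ and $\gamma(s)=(s,0)$.

The vector $\partial_yV(s,0)$ vanishes at the two simple zeros of $v'$, so $\mu(s):=-\partial_yV(s,0)/v'(s)$ is smooth. Substituting $s+\mu(s)\cdot y$ for $s$, we may assume that $\partial_yV(s,0)=0$ for all $s$. The mixed second derivatives then vanish on the arc, so $\partial_y^2V(s,0)$ is positive definite at $s_0$ and $s_1$.

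Substituting $s+Cv'(s)\|y\|^2$ for $s$ adds $2Cv'(s)^2I$ to this matrix. For large $C$ it is thus positive definite for all $s$. Hence $y\cdot\partial_yV>0$ for $0<\|y\|\le\rho$, if $\rho$ is small.

Since $v(0)<v(s_0)$, there is a smooth $\tilde v\le v$ with $\tilde v'>0$ that equals $v$ near 0 and near 1. Let $\omega$ be smooth and nonincreasing, equal to 1 near 0 and to 0 beyond $\rho/2$. Put
$$\tilde V(s,y):=V(s,y)-\omega(\|y\|)\,\big(v(s)-\tilde v(s)\big).$$
Then $y\cdot\partial_y\tilde V>0$ for $0<\|y\|\le\rho$, and $\partial_s\tilde V(s,0)=\tilde v'(s)>0$. So $\tilde V$ has no critical point in the tube, and it equals $V$ near the boundary of the tube. □

**The shape of a well.** Put $t:=\|x-b\|$ and $D:=\|h-b\|$. Let $\alpha:[0,\infty)\to[0,1]$ be smooth, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Let $\psi$ be smooth, with $\psi(s)=s$ on $[0,1]$, $\psi\ge1$ on $[1,2]$, $\psi'<0$ on $[2,3)$, and $\psi=0$ on $[3,\infty)$. Define
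$$\tilde V(x):=V(b)+\alpha(t/\rho)\big(V(x)-V(b)\big)-C\rho\int_{t/\rho}^\infty\psi(s)\,ds.$$
Then $\tilde V=V$ for $t\ge3\rho$, and $\nabla\tilde V=C(x-b)/\rho$ for $t\le\rho/2$. In general
$$-\nabla\tilde V=\alpha(t/\rho)\,(h-x)+\lambda(x)\,\frac{b-x}{t},$$
where
$$\lambda(x):=C\psi(t/\rho)+\alpha'(t/\rho)\,\frac{V(x)-V(b)}{\rho}.$$
The last term is bounded uniformly in $\rho\le1$. Fix $C>D$, independently of $\rho$, so large that $\lambda(x)>\|h-x\|$ for $\rho/2\le t\le2\rho$. Then $\lambda\ge0$ everywhere, so $-\nabla\tilde V$ is inward. There is no critical point with $0<t\le2\rho$, and $\tilde V-V=O(\rho)$.

A point with $2\rho<t<3\rho$ is critical if and only if it lies on the segment $[b,h]$ and $s=t/\rho$ solves $C\psi(s)+\rho s=D$. For $\rho=0$, and hence for small $\rho$, this equation has exactly one root in $[2,3]$, and $C\psi'(s)+\rho<0$ there. The Hessian at that point has the eigenvalue $1+C\psi'(s)/\rho<0$ along the segment, and $1+C\psi(s)/t>0$ across it. The point is therefore a saddle.

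Finally, the derivative of $\tilde V$ along the segment is $\lambda-\alpha\cdot(D-t)$. It is positive before the saddle and negative after it, as required.

**Theorem 4 for $2\times2$ games.** Let $x$ and $y$ be the probabilities of the players' first strategies. Let the affine functions $D^1(y)$ and $D^2(x)$ be the payoff advantages of these strategies. Put $\theta(t):=e^{-1/t}$ for $t>0$ and $\theta(t):=0$ otherwise, and let $\Theta(t):=\int_0^t\theta$. We start from
$$\dot x=(1-x)\theta(D^1)-x\theta(-D^1),\qquad\dot y=(1-y)\theta(D^2)-y\theta(-D^2).$$
This pairwise comparison dynamic, and the second Lyapunov function below, follow Michael Smith (1984) and Josef Hofbauer and William Sandholm (2009). Its rest points are the Nash equilibria. A $2\times2$ game with a single equilibrium $p$ is of one of two kinds.

In the first kind, $p$ is strict and one player has a strictly dominant strategy. Say that $p=(0,0)$, that $D^1<0$ on $[0,1]$, and that $D^2(0)<0$. The Jacobian at $p$ is diagonal with negative entries. For large $M$, the function $V:=Mx+y$ has $\dot V<0$ except at $p$.

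In the second kind, $p$ is interior, $D^1=k_1(y-p^2)$ and $D^2=k_2(x-p^1)$, with $k_1k_2<0$. The Jacobian at $p$ is zero. Put
$$V:=\frac{(1-x)\Theta(D^1)+x\Theta(-D^1)}{|k_1|}+\frac{(1-y)\Theta(D^2)+y\Theta(-D^2)}{|k_2|}.$$
In $\dot V$ the two terms $\pm\dot x\dot y$ cancel, leaving
$$\dot V=\frac{\dot x\,\big(\Theta(-D^1)-\Theta(D^1)\big)}{|k_1|}+\frac{\dot y\,\big(\Theta(-D^2)-\Theta(D^2)\big)}{|k_2|}.$$
This is negative except at $p$.

Write $z=(x,y)$. Since $\Theta(t)\le t\theta(t)$ for $t\ge0$, the first summand of $V$ contributes to $(z-p)\cdot\nabla V$ at least
$$\big(\min\{x,1-x\}-|x-p^1|\big)\,|D^1|\,\theta(|D^1|)/|k_1|,$$
and similarly for the second. Hence $(z-p)\cdot\nabla V\ge0$ near $p$.

Now add to the dynamic, in all games of the family, the same field $\eta\sum_q\beta_q(z)(q-z)$. Here $q$ ranges over the interior equilibria of the family, and the $\beta_q\ge0$ are cutoffs with small disjoint supports that equal 1 near $q$.

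Consider a game with equilibrium $p$. The terms with $q\ne p$ are supported on compact sets where $\dot V<0$, so they preserve this inequality when $\eta$ is small. If $p$ is interior, the term with $q=p$ does not increase $V$, and it makes the Jacobian at $p$ equal to $-\eta I$. □
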